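\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}_n}

\begin{document}

\begin{frontmatter}

\title{EventGraD Revisited: A Short Convergence Proof for Event-Triggered Parallel Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Event-triggered communication lets the processors that train a model skip messages until their parameters have moved far enough. Ghosh, Aquino and Gupta proposed such an algorithm, EventGraD, and stated a convergence bound for smooth nonconvex objectives. That bound is false as printed, already for a quadratic in one variable. We give a corrected bound with a proof of about one page. The proof uses a single potential, which regular steps decrease up to a fixed error and whose square root is Lipschitz. Stale values therefore raise the square root by at most a multiple of the threshold. We recover the printed inequality with two modifications, and show that neither can be omitted. We also recover the announced convergence rate, and strengthen it to $\mathcal{O}(1/\sqrt{Kn})$ for $K$ iterations on $n$ processors whenever the thresholds are summable.
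\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Large machine learning models are trained on many processing elements (PEs), and the messages between them can cost more than the computation. The EventGraD algorithm of Ghosh, Aquino and Gupta~\cite{eventgrad} saves messages by sending a parameter only when it has moved by at least a threshold since it was last sent. The PEs then compute with stale values, and the question is how much this slows training down.

Theorem~1 of~\cite{eventgrad} answers with a bound on the gradient at the averaged model. From it the authors derive the rate
\begin{equation}
\label{eqn:announced}
\mathcal{O}\left(\frac{1}{\sqrt{Kn}}+\frac{G}{\sqrt K}+\frac{G_{1/2}^2}{\sqrt K}\right)
\end{equation}
for $K$ iterations on $n$ PEs. Here $G_{1/2}$ is the sum of the threshold bounds and $G$ is the sum of their squares. Their proof unrolls the iteration back to its starting point and estimates seven auxiliary terms over several pages.

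This paper gives a much shorter argument. It does not prove the printed inequality verbatim, because that inequality is false: a sign error makes its leading coefficient close to $1/2$, whereas it can be at most half the step size. We bound the same two gradient sums, with the largest possible leading coefficient and for a wider range of step sizes. The result implies a repaired form of the printed inequality and a rate stronger than~\eqref{eqn:announced}.

Earlier work is discussed in Section~\ref{sec:related}. Sections~\ref{sec:probform} and~\ref{sec:alg} recall the problem and the algorithm. Section~\ref{sec:analysis} states the bounds, Section~\ref{sec:results} gives the counterexamples, and Section~\ref{sec:conc} concludes. The bounds are proved in the appendix.

\section{Related Work}
\label{sec:related}

\textbf{Regular communication - }Lian et al.~\cite{lian} analyzed decentralized stochastic gradient descent (SGD) by expanding the disagreement between PEs in powers of the mixing matrix, and~\cite{eventgrad} follows them. Later analyses pair a descent inequality with a recursion for the disagreement~\cite{koloskova,takezawa}. Adding the two into one potential is also standard; see for example~\cite{chellapandi}, where messages carry independent zero-mean noise. Lemma~\ref{lemma:step} below is a compact form of this known argument. Triggering errors, however, need not be independent or have mean zero.

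\textbf{Event-triggered communication - }George and Gurram~\cite{george} proved asymptotic convergence of an event-triggered SGD method. SPARQ-SGD~\cite{sparq} combines triggering with compression in a mixing step that preserves the average model, which stale values in EventGraD do not. Zhai et al.~\cite{zhai} study a variant in which each PE uses its own current value. They state a bound whose leading threshold term has order $G/(\gamma K)$, where $\gamma$ is the step size. Section~\ref{sec:results} shows that such a bound cannot hold for EventGraD.

\textbf{Inexact gradient methods - }For convex problems, Schmidt, Le Roux and Bach~\cite{schmidt} obtained bounds in which the error sizes are added to the initial distance before squaring. Our bound has the same shape. The gradient of a nonnegative smooth function is controlled by its value~\cite{srebro}, or equivalently, the square root of the function is Lipschitz~\cite{zhou}. This fact has been used to avoid bounded-gradient assumptions in nonconvex SGD~\cite{lei}. Lemma~\ref{lemma:root} is an instance of it.

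\textbf{Our Contribution - }We apply the square-root property to the whole potential, disagreement included. This gives the following.
\begin{itemize}
\item A self-contained convergence proof for EventGraD, with no matrix powers, no double sums and no separate estimate of the accumulated disagreement. The analysis of a gradient step never meets a threshold.
\item A bound whose coefficient of $G_{1/2}$ is optimal, and which retains the linear speedup in $n$ for all summable thresholds.
\item Examples showing why the statements in~\cite{eventgrad} need to be changed.
\end{itemize}

The closest work is~\cite{eventgrad} itself, from which we take the algorithm, the assumptions and the quantities to be bounded. We know of no other proof or correction of its theorem. None of the results cited above is used without proof.

\section{Problem Formulation}
\label{sec:probform}

The $n$ PEs jointly minimize
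\[
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\E_\xi F_i(x;\xi),\qquad x\in\mathbb{R}^N,
\]
where $f^*=\inf f$ is finite. Their models are the columns $x_1,\dots,x_n$ of a matrix $X\in\mathbb{R}^{N\times n}$. The matrices $\partial f(X)$ and $\partial F(X;\xi)$ have columns $\nabla f_i(x_i)$ and $\nabla F_i(x_i;\xi_i)$. Define the average, the disagreement and the normalized Frobenius norm by
\[
\mu(X)=\frac{X\one}{n},\qquad X^\perp=X-\mu(X)\one^\top,\qquad \|X\|_n^2=\frac1n\|X\|_F^2 .
\]
They satisfy
\begin{equation}
\label{eqn:pyth}
\|X\|_n^2=\|\mu(X)\|^2+\|X^\perp\|_n^2 .
\end{equation}
The PEs mix their models through a symmetric doubly stochastic matrix $W$. Put $\rho=\max\{|\lambda_2(W)|,|\lambda_n(W)|\}$. Since $W\one=\one$ and the rows of $X^\perp$ are orthogonal to $\one$,
\begin{equation}
\label{eqn:mix}
\mu(XW)=\mu(X),\qquad \|(XW)^\perp\|_n=\|X^\perp W\|_n\le\rho\|X^\perp\|_n .
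\end{equation}

\section{The Algorithm: EventGraD}
\label{sec:alg}

Let $X_k$ hold the current models and $\hat X_k$ the values last sent, with $\hat X_0=X_0$. For a step size $\gamma>0$, an iteration of EventGraD~\cite{eventgrad} first computes
\begin{equation}
\label{eqn:update}
X_{k+1}=\hat X_kW-\gamma\,\partial F(\hat X_k;\xi_k).
\end{equation}
Parameter $I$ of PE $i$ is then tested against its threshold $\delta_{k,i,I}\ge0$:
\begin{equation}
\label{eqn:trigger}
\hat x_{k+1,i,I}=
\begin{cases}
x_{k+1,i,I}&\text{if }\|\hat x_{k,i,I}-x_{k+1,i,I}\|\ge\delta_{k,i,I},\\
\hat x_{k,i,I}&\text{otherwise.}
\end{cases}
\end{equation}
The samples $\xi_{k,i}$ are independent across iterations and PEs. The thresholds may depend on the samples drawn so far, so $\hat X_k$ is independent of $\xi_k$.

An iteration thus consists of a perturbation $X_k\to\hat X_k$ followed by a step $\hat X_k\to X_{k+1}$ of regular decentralized SGD. The proof treats the two separately.

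\section{Analysis}
\label{sec:analysis}

\begin{assumption}
\label{assum:thres}
There is a deterministic sequence $g$ such that the error $\mathcal{E}_k=\hat X_k-X_k$ satisfies $\E\|\mathcal{E}_k\|_n^2\le g(k)$ for all $k$.
\end{assumption}

The proof in~\cite{eventgrad} uses its threshold assumption in the form $\|\mathcal{E}_k\|_F^2\le ng(k)$, which implies ours. The assumption itself is worded there as a bound on each threshold separately. If only such a bound $\delta_{k,i,I}^2\le g_0(k)$ is known, then~\eqref{eqn:trigger} gives Assumption~\ref{assum:thres} with $g(0)=0$ and $g(k)=Ng_0(k-1)$ for $k\ge1$. The dependence on $N$, absent from~\cite{eventgrad}, is then unavoidable (Section~\ref{sec:results}).

\begin{assumption}
\label{assum:sgd}
As in~\cite{eventgrad}:
\begin{enumerate}
\item Each $\nabla f_i$ is $L$-Lipschitz, where $L>0$.
\item $\rho<1$.
\item For all $x$ and $i$, the stochastic gradient $\nabla F_i(x;\xi)$ has mean $\nabla f_i(x)$, and
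\[
\E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2,\qquad
\frac1n\sum_{j=1}^n\|\nabla f_j(x)-\nabla f(x)\|^2\le\varsigma^2 .
\]
\item $X_0=0$.
\end{enumerate}
\end{assumption}

Both assumptions are in force from now on. Fix $K\ge1$ and let
\[
\Delta=f(0)-f^*,\qquad G=\sum_{k=0}^{K-1}g(k),\qquad G_{1/2}=\sum_{k=0}^{K-1}\sqrt{g(k)},
\]
\[
B=\frac{\gamma^2L\sigma^2}{2n}+\frac{\gamma^3L^2\sigma^2}{1-\rho}+\frac{2\gamma^3L^2\varsigma^2}{(1-\rho)^2}.
\]
The two gradient sums to be bounded are
\[
U=\sum_{k=0}^{K-1}\E\|\nabla f(\mu(X_k))\|^2,\qquad
H=\sum_{k=0}^{K-1}\E\|\mu(\partial f(\hat X_k))\|^2 .
\]

\begin{theorem}
\label{thm:conv}
If $\gamma L\le(1-\rho)/2$, then
\[
S:=\frac\gamma2\,U+\frac{\gamma-\gamma^2L}{2}\,H
\le\left(\sqrt{\Delta+KB}+\sqrt{\frac L2}\,G_{1/2}+L\sqrt{\frac{\gamma G}{2}}\right)^2 .
\]
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

For comparison, Theorem~1 of~\cite{eventgrad} asserts that
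\begin{equation}
\label{eqn:printed}
\frac{C_1}{K}\,U+\frac{\gamma-\gamma^2L}{2K}\,H\le R,
\end{equation}
where
\[
C_1=\frac{1-\gamma}{2}-\frac{72\gamma^3L^2}{C_2(1-\sqrt\rho)^2},\qquad
C_2=1-\frac{36n\gamma^2L^2}{(1-\sqrt\rho)^2},
\]
\begin{align*}
R={}&\frac\Delta K+\frac{\gamma^2L\sigma^2}{2n}+\frac{2n\gamma^3L^2\sigma^2}{C_2(1-\rho)}+\frac{18n\gamma^3L^2\varsigma^2}{C_2(1-\sqrt\rho)^2}+\frac{\gamma\rho L^2}{C_2}G_{1/2}^2\\
&+\left(\frac{12n\gamma^3L^2(2L^2+1)}{C_2}+\frac{3\gamma L^2+L+1}{2K}+\frac{72\gamma^3L^4}{KC_2(1-\sqrt\rho)^2}\right)G .
\end{align*}
The condition $C_2>0$ is implicit there, since the proof divides an inequality by $C_2$. The next corollary repairs~\eqref{eqn:printed}.

\begin{corollary}
\label{corr:repair}
Let $C_2>0$. If $\rho>0$, then
\begin{equation}
\label{eqn:repair}
\frac{\gamma}{2K}\,U+\frac{\gamma-\gamma^2L}{2K}\,H\le\left(1+\frac{1}{K\gamma\rho L}\right)R .
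\end{equation}
If $g\equiv0$, the left side is at most $R$, for every $\rho\in[0,1)$.
\end{corollary}
\begin{proof}
See the appendix.
\end{proof}

Inequality~\eqref{eqn:repair} differs from~\eqref{eqn:printed} in the coefficient of $U$ and in a factor that tends to $1$ when $\gamma$ has order $K^{-1/2}$. Section~\ref{sec:results} shows that neither change can be omitted. We next choose the step size; the second choice below is that of~\cite{eventgrad}.

\begin{corollary}
\label{corr:rate}
Let $\sigma>0$ and $\gamma=1/(a+\sigma\sqrt{K/n})$, where either
\begin{enumerate}
\item[(i)] $a=6L/(1-\rho)$ and $K\ge1$, or
\item[(ii)] $a=2\rho L^2\sqrt K$ and $K\ge72L^2n^2/(\sigma^2(1-\sqrt\rho)^2)$.
\end{enumerate}
Then
\begin{align*}
\frac UK\le{}&4\left(\Delta+LG_{1/2}^2\right)\left(\frac aK+\frac{\sigma}{\sqrt{Kn}}\right)+\frac{2L\sigma}{\sqrt{Kn}}\\
&+\frac{4nL^2}{K}\left(\frac1{1-\rho}+\frac{2\varsigma^2}{\sigma^2(1-\rho)^2}\right).
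\end{align*}
\end{corollary}
\begin{proof}
See the appendix.
\end{proof}

For large $K$, choice (i) gives the rate $\mathcal{O}\big((1+G_{1/2}^2)/\sqrt{Kn}\big)$, with a constant depending only on $\Delta$, $L$ and $\sigma$. This implies~\eqref{eqn:announced} and improves its threshold terms by a factor $\sqrt n$. Choice (ii) recovers Corollary~2 of~\cite{eventgrad}.

\begin{corollary}
\label{corr:geo}
Suppose that $\sum_{k\ge0}\sqrt{g(k)}<\infty$, as holds for $g(k)=\alpha\beta^k$ with $0<\beta<1$. For large $K$, the mean $U/K$ is $\mathcal{O}(1/\sqrt{Kn})$ under choice (i) and $\mathcal{O}(1/\sqrt{Kn}+1/\sqrt K)$ under choice (ii).
\end{corollary}
\begin{proof}
In Corollary~\ref{corr:rate}, $G_{1/2}$ is bounded independently of $K$.
\end{proof}

\section{Results on a Quadratic Example}
\label{sec:results}

Near the end of the proof of~\eqref{eqn:printed} in~\cite{eventgrad}, squared gradients with coefficients $+\frac12$ and $-\frac\gamma2$ are merged into one with coefficient $-\frac{1-\gamma}2$. Restoring the sign would make $C_1$ negative for $\gamma<1$, leaving no upper bound on $U$. One example shows that the statement itself has to change.

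\begin{proposition}
\label{prop:examples}
Fix $n$ and $W$ with $\rho<1$.
\begin{enumerate}
\item[(a)] For small $\gamma$, inequality~\eqref{eqn:printed} fails with any coefficient larger than $\gamma/2$ in place of $C_1$, even when $g\equiv0$. In particular, it is false as printed.
\item[(b)] The factor multiplying $R$ in~\eqref{eqn:repair} cannot be replaced by $1$. When $\rho=0$, no constant factor suffices.
\item[(c)] The coefficient $\sqrt{L/2}$ in Theorem~\ref{thm:conv} cannot be replaced by $\kappa\sqrt{L/2}$ with a constant $\kappa<1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $N=1$, $F_i(x;\xi)=\frac12(x-1)^2$ and $0<\gamma<1$. Then $L=1$, $\Delta=\frac12$ and $\sigma=\varsigma=0$. Use the threshold $\delta=\gamma+\gamma^2$ for $k<m$, and zero afterwards. All PEs hold the same value, and the first $m$ steps are too short to trigger a message. Hence
\[
\hat x_k=0,\quad x_k=\gamma\quad(1\le k\le m),\qquad
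\hat x_k=x_k=1-(1-\gamma)^{k-m}\quad(k>m).
\]
If $m=0$, take $g\equiv0$. Otherwise take $g(k)=\delta^2$ for $k\le m$, and zero afterwards. This $g$ bounds both the squared errors and the squared thresholds. Summing a geometric series gives, for $K>m$,
\begin{equation}
\label{eqn:exact}
S=\frac{1-(1-\gamma)^{2(K-m)}}2+m\gamma(1-\gamma)\left(1-\frac\gamma2\right).
\end{equation}

For (a), take $m=0$ and let $K\to\infty$. Then $KR=\frac12$, $S\to\frac12$ and $U\ge1$, so the coefficient of $U$ cannot be increased. However, $C_1\to\frac12$ as $\gamma\to0$.

For the rest, take $K=\lceil\gamma^{-3/2}\rceil$ and let $\gamma\to0$, so that
\[
KR=\tfrac12+\mathcal{O}\big(G+\rho\gamma^{-1/2}G_{1/2}^2\big).
\]
With $m=1$ we get $S=\frac12+\gamma+\mathcal{O}(\gamma^2)$ and $KR=\frac12+\mathcal{O}(\gamma^{3/2})$. This proves the first claim in (b). Since $U=\mathcal{O}(1/\gamma)$, subtracting the cubic term of $C_1$ from $\gamma/2$ would not help.

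With $m=\lceil t/\gamma\rceil$ for a fixed $t>0$, we get $S\to\frac12+t$, $G_{1/2}\to t$ and $G\to0$. If $\rho=0$, then $S/(KR)\to1+2t$, which completes (b). Finally, Theorem~\ref{thm:conv} with coefficient $\kappa\sqrt{L/2}$ would give $1+2t\le(1+\kappa t)^2$ for every $t>0$. This forces $\kappa\ge1$.
\end{proof}

Three variations of the example complete the comparison with earlier statements.

First, the explicit constants in Corollary~1 of~\cite{eventgrad} cannot be kept. Take $m=0$, add independent symmetric noise $\pm\sigma$ to the gradients, and use step size (ii). Since $\E\mu(X_k)=1-(1-\gamma)^k$, Jensen's inequality gives
\[
\frac UK\ge\frac{1-(1-\gamma)^{2K}}{2\gamma K}=(1-o(1))\frac{2\rho\sqrt n+\sigma}{2\sqrt{Kn}}\qquad(K\to\infty).
\]
The bound claimed there is $2/K+2/\sqrt{Kn}$, which fails when $2\rho\sqrt n+\sigma>4$.

Second, use the objective $\frac12\sum_{I=1}^N(x_I-1)^2$. This multiplies $S$ and $\Delta$ by $N$ and leaves each threshold unchanged. If Theorem~\ref{thm:conv} held with a bound on individual thresholds in place of $g$, letting $N\to\infty$ would bound~\eqref{eqn:exact} by $\frac12$, which is false.

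Third, take $K=\lceil\gamma^{-2}\rceil$, $m=K-1$ and $\gamma\to0$. Then $U/K\to1$, whereas $(\Delta+G)/(\gamma K)\to0$. Thus a threshold term of order $G/(\gamma K)$ is too small for EventGraD.

\section{Conclusion}
\label{sec:conc}

EventGraD alternates regular decentralized SGD steps with bounded perturbations. Measured by the square root of the usual potential, the costs of these perturbations simply add. This gives a short proof of a corrected form of the theorem of~\cite{eventgrad}, and shows that summable thresholds preserve the $1/\sqrt{Kn}$ rate of regular communication. As in~\cite{eventgrad}, the bound $g$ is a hypothesis: we do not show that the slope-based thresholds used in its experiments are summable.

\section{Appendix}

Assume $\gamma L\le p:=(1-\rho)/2$, and put $c=\gamma L^2/(2p)$. Then $\rho+\gamma L\le1-p$ and $c\le L/2$. Define the nonnegative functions
\begin{align*}
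V(X)&=f(\mu(X))-f^*+c\|X^\perp\|_n^2,\\
D(X)&=\frac\gamma2\|\nabla f(\mu(X))\|^2+\frac{\gamma-\gamma^2L}2\|\mu(\partial f(X))\|^2 .
\end{align*}
Both lemmas use the smoothness inequality $f(x+y)\le f(x)+\langle\nabla f(x),y\rangle+\frac L2\|y\|^2$.

\begin{lemma}[Regular step]
\label{lemma:step}
For fixed $X$, the matrix $X^+=XW-\gamma\,\partial F(X;\xi)$ satisfies
\[
\E V(X^+)\le V(X)-D(X)+B .
\]
\end{lemma}
\begin{proof}
Write $u=\nabla f(\mu(X))$, $h=\mu(\partial f(X))$ and $d=\|X^\perp\|_n$. The matrix $\partial f(\mu(X)\one^\top)$ has average $u$ and disagreement of norm at most $\varsigma$. It lies within $Ld$ of $\partial f(X)$ in the norm $\|\cdot\|_n$. By~\eqref{eqn:pyth},
\[
\|h-u\|\le Ld,\qquad\|\partial f(X)^\perp\|_n\le Ld+\varsigma .
\]
The noise $Z=\partial F(X;\xi)-\partial f(X)$ has independent centered columns, so $\E\|\mu(Z)\|^2\le\sigma^2/n$ and $\E\|Z^\perp\|_n^2\le\sigma^2$.

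By~\eqref{eqn:mix}, $\mu(X^+)=\mu(X)-\gamma h-\gamma\mu(Z)$. Smoothness and the identity $2\langle u,h\rangle=\|u\|^2+\|h\|^2-\|h-u\|^2$ give
\begin{align}
\E f(\mu(X^+))&\le f(\mu(X))-\gamma\langle u,h\rangle+\frac{\gamma^2L}2\left(\|h\|^2+\frac{\sigma^2}n\right)\nonumber\\
&\le f(\mu(X))-D(X)+\frac{\gamma L^2}2d^2+\frac{\gamma^2L\sigma^2}{2n}.\label{eqn:descent}
\end{align}
Again by~\eqref{eqn:mix}, the expectation of $(X^+)^\perp$ has norm at most $\rho d+\gamma(Ld+\varsigma)\le(1-p)d+p(\gamma\varsigma/p)$. Squaring, using convexity and adding the variance yields
\begin{equation}
\label{eqn:consensus}
\E\|(X^+)^\perp\|_n^2\le(1-p)d^2+\frac{\gamma^2\varsigma^2}p+\gamma^2\sigma^2 .
\end{equation}
Add $c$ times~\eqref{eqn:consensus} to~\eqref{eqn:descent}. Since $cp=\gamma L^2/2$, the terms in $d^2$ sum to $cd^2$. The constant terms sum to $B$.
\end{proof}

\begin{lemma}[Perturbation]
\label{lemma:root}
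For all matrices $X$ and $\mathcal{E}$,
\[
V(X+\mathcal{E})\le V(X)+\sqrt{2LV(X)}\,\|\mathcal{E}\|_n+\frac L2\|\mathcal{E}\|_n^2 .
\]
\end{lemma}
\begin{proof}
Let $b$ be the derivative of $t\mapsto V(X+t\mathcal{E})$ at $0$. By smoothness, $c\le L/2$ and~\eqref{eqn:pyth},
\[
0\le V(X+t\mathcal{E})\le V(X)+bt+\frac L2\|\mathcal{E}\|_n^2\,t^2\qquad\text{for all }t\in\mathbb{R}.
\]
The quadratic on the right is nonnegative, so $b^2\le2LV(X)\|\mathcal{E}\|_n^2$. Now set $t=1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:conv}}]
For $0\le k\le K$, let
\[
s_k=\E V(X_k)+\sum_{j<k}\E D(\hat X_j)+(K-k)B .
\]
Then $s_0=\Delta+KB$ and $\E V(X_k)\le s_k$. For $k<K$, apply Lemma~\ref{lemma:step} conditionally on $\hat X_k$, and then Lemma~\ref{lemma:root} with the Cauchy--Schwarz inequality:
\[
s_{k+1}\le s_k+\E V(\hat X_k)-\E V(X_k)\le s_k+\sqrt{2Ls_kg(k)}+\frac L2g(k).
\]
By induction each $s_k$ is finite. The right side is a perfect square, so $\sqrt{s_{k+1}}\le\sqrt{s_k}+\sqrt{Lg(k)/2}$. Therefore $\hat S=\sum_{k<K}\E D(\hat X_k)$ satisfies
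\[
\sqrt{\hat S}\le\sqrt{s_K}\le\sqrt{\Delta+KB}+\sqrt{L/2}\,G_{1/2}.
\]
Finally, $S$ is obtained from the sum of squares $\hat S$ by replacing each $\nabla f(\mu(\hat X_k))$ with $\nabla f(\mu(X_k))$. These vectors carry weight $\gamma/2$ and differ by at most $L\|\mathcal{E}_k\|_n$. The triangle inequality for the mean-square norm gives $\sqrt S\le\sqrt{\hat S}+L\sqrt{\gamma G/2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollaries~\ref{corr:repair} and~\ref{corr:rate}}]
In every case $\gamma L\le(1-\rho)/6$. This is immediate for choice (i). It also follows from $C_2>0$, because $1-\sqrt\rho\le1-\rho$. Under choice (ii), the bound $\gamma^2\le n/(\sigma^2K)$ gives $C_2\ge\frac12$.

Since $\sqrt G\le G_{1/2}$ and $1+\sqrt{1/6}<\sqrt2$, Theorem~\ref{thm:conv} gives $\sqrt S\le\sqrt{\Delta+KB}+\sqrt L\,G_{1/2}$. By the Cauchy--Schwarz inequality, for every $\theta>0$,
\begin{equation}
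\label{eqn:theta}
\frac SK\le(1+\theta)\left(\frac\Delta K+B+\frac{LG_{1/2}^2}{\theta K}\right).
\end{equation}

For Corollary~\ref{corr:repair}, comparing term by term and using $0<C_2\le1$ shows that $\Delta/K+B+\gamma\rho L^2G_{1/2}^2\le R$. Take $\theta=1/(K\gamma\rho L)$, or let $\theta\to0$ when $g\equiv0$.

For Corollary~\ref{corr:rate}, take $\theta=1$ in~\eqref{eqn:theta} and use $U\le2S/\gamma$:
\[
\frac UK\le\frac{4(\Delta+LG_{1/2}^2)}{\gamma K}+\frac{2\gamma L\sigma^2}n+4\gamma^2L^2\left(\frac{\sigma^2}{1-\rho}+\frac{2\varsigma^2}{(1-\rho)^2}\right).
\]
Substitute the value of $1/\gamma$ in the first term, and $\gamma\le\sqrt{n/K}/\sigma$ in the other two.
\end{proof}

\end{document}
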